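# Convergence of Successive Over-Relaxation Q-Value Iteration Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value function of a discounted Markov Decision Process (MDP) can be computed by iterating the Successive Over-Relaxation (SOR) Q-Bellman operator. The usual guarantees restrict the relaxation parameter $w$ to a range in which the iteration is a contraction, although larger values work for many MDPs. In this paper, we ask how large $w$ can be for a given MDP. For a fixed policy, an eigenvalue computation gives the answer. We show that for the control problem no algorithm does. Let the discount factor be $\alpha$, let all self-loop probabilities be at least $p_0$, and put $\bar w=2/(1+\alpha-2\alpha p_0)$. Convergence from every initial estimate always holds for $w<\bar w$ and never holds for $w\ge 2/(1-\alpha)$. We prove that it can be tested in polynomial time at $w=\bar w$, and that it is undecidable for every fixed rational $w$ in the remaining interval. This holds even for MDPs with 20 states and a unique optimal policy that passes the eigenvalue test. Finally, we show that the convergent parameters need not form an interval, and that the first parameter at which convergence fails cannot be computed to a prescribed accuracy.

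## I. Introduction

Value iteration solves a discounted MDP by repeatedly applying the Bellman operator, and it is slow when the discount factor $\alpha$ is close to one. Over-relaxation lengthens each step by a factor $w>1$. Building on Reetz [2], Kamanchi, Diddigi and Bhatnagar [1] introduced an over-relaxed operator $H_w$ on Q-values and derived SOR Q-learning from it. They showed that $H_w$ contracts with factor $1-w+\alpha w$ whenever
$$0<w\le w^*=\min_{i,a}\frac1{1-\alpha p(i|i,a)}.$$
This factor improves as $w$ grows, and $w^*$ depends only on the smallest self-loop probability. It is therefore natural to ask for the true limit on $w$ when the whole model is available.

We first recall what is known about this limit. Relaxed iterations for MDPs go back at least to [3]. Convergence for every MDP when $0<w<2/(1+\alpha)$ is proved in [4]. In [5], accelerated iterations for affine problems are analyzed through the spectrum of the matrix. In [6], $w^*$ is estimated from samples. In [7], relaxed and heavy-ball Q-value iterations are studied through a joint spectral radius. For the control problem, such results provide sufficient conditions for convergence.

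A separate literature shows that piecewise affine maps can simulate Turing machines [8], [9]. Their global stability is undecidable [10], even for continuous maps [11], where the proof uses a theorem of Hooper [12]. For Bellman operators, finite-horizon value iteration is shown to be EXPTIME-complete in [13], and exact reachability is studied in [14].

Unlike the maps in [8]–[11], an over-relaxed Bellman operator is convex in every component, and its only negative coefficients are diagonal. Moreover, just beyond the contraction range its Lipschitz constant is arbitrarily close to one, whereas the standard simulations expand distances by a fixed factor in one step. We overcome these restrictions by spreading each step of a machine, with no error, over many iterations. To our knowledge, the resulting decision problem has not been studied before. The contributions are the following.

- We show that convergence of the iteration of $H_w$ is undecidable exactly when $\bar w<w<2/(1-\alpha)$. For instance, it is undecidable for $\alpha=0.99$ and $w=1.01$.
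- We give a graph criterion for convergence at $w=\bar w$.
- We prove that the true limit on $w$ cannot be approximated to a prescribed accuracy.
- We construct one transition law for which convergence from $Q_0=0$ is undecidable when only the rewards vary.
- We extend the undecidability to the noise-free SOR Q-learning update with a constant step-size.

Section II fixes the notation and Section III describes the construction. The proofs are in Section IV. Section V contains an example and further consequences, and Section VI concludes.

## II. Background and Preliminaries

Consider a finite MDP $(S,A,p,r,\alpha)$ with rational data, expected rewards $r(i,a)$ and $0<\alpha<1$. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the max-norm. The optimal value function $V^*$ is the unique fixed point of
$$(TV)(i)=\max_{a}\Big\{r(i,a)+\alpha\sum_jp(j|i,a)V(j)\Big\}.$$
For $w>0$, put $T_wV=wTV+(1-w)V$ and
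$$(\mathcal A_wV)(i,a)=w\Big(r(i,a)+\alpha\sum_jp(j|i,a)V(j)\Big)+(1-w)V(i).$$
The operator of [1] is $H_wQ=\mathcal A_w(\max_aQ(\cdot,a))$, and SOR Q-value iteration is
$$Q_{n+1}=H_wQ_n.\tag{1}$$
With $V_n=\max_aQ_n(\cdot,a)$, we have $V_{n+1}=T_wV_n$ and $Q_{n+1}=\mathcal A_wV_n$. Hence $Q_n$ converges if and only if $V_n$ does, and the limit of $V_n$ is then $V^*$.

We call $w$ *admissible* for the MDP if (1) converges for every $Q_0$. The true limit on the parameter is
$$w_c=\sup\{w' : \text{every } w\in(0,w')\text{ is admissible}\}.$$
For a fixed policy $\pi$ with transition matrix $P_\pi$, the iteration matrix is $I-w(I-\alpha P_\pi)$. Its spectral radius is less than one exactly when $w<w_\pi$, where $w_\pi$ is the minimum of $2\operatorname{Re}\mu/|\mu|^2$ over the eigenvalues $\mu$ of $I-\alpha P_\pi$.

For rational $p_0\in[0,1)$, let $\mathcal C(\alpha,p_0)$ be the class of MDPs with discount factor $\alpha$ and $p(i|i,a)\ge p_0$ for all $(i,a)$. Define
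$$\bar w=\frac{2}{1+\alpha-2\alpha p_0}.\tag{2}$$
Note that $1/(1-\alpha p_0)<\bar w<2/(1-\alpha)$.

A Turing machine has finitely many states, symbols $0,\dots,b-1$, and a two-sided infinite tape. The symbol $0$ is the blank. The machine halts when it has no instruction for its current state and scanned symbol, and we assume that it has at least one instruction. A configuration is *finite* if only finitely many cells are non-blank. The machine is *mortal* if it halts from every configuration, finite or not.

An *expression* is a formula built from rational affine functions by sums, rational multiples and maxima. Minima, absolute values and distances to rational boxes are expressions. So are
$$\psi(t)=\min\{\max\{t,0\},1\},\qquad \operatorname{cl}(t,e)=\min\{\max\{t,-e\},e\}\quad(e\ge0),$$
which we apply to vectors componentwise.

We assign a *weight* to each expression. An affine function has as its weight the largest absolute coefficient of its linear part. Weights add under sums and under maxima, and multiplication by $c$ multiplies the weight by $|c|$. An expression $f$ of weight at most $\Lambda$ can be effectively rewritten as
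$$f=f^+-f^-,\tag{3}$$
where $f^\pm$ are maxima of finitely many rational affine functions whose linear coefficients are bounded by $\Lambda$. This follows by induction, using
$$\max\{f,g\}=\max\{f^++g^-,\,g^++f^-\}-(f^-+g^-).$$

## III. Proposed Construction

Fix $\alpha$, $p_0$ and a rational $w_0$ with $\bar w<w_0<2/(1-\alpha)$. We turn a Turing machine into an MDP in four stages. A step length $h=1/N$, with $N$ even, is chosen in the last stage.

### A. The machine as an injective map

We use the standard encoding of the tape [8], [9], and keep a record of past steps as in [15]. For a symbol $\sigma$, let $R_\sigma(t)=(t+2\sigma)/(2b)$ and $I_\sigma=R_\sigma([0,1])$. These intervals are disjoint. Assign disjoint nondegenerate closed rational intervals $J_q\subset[0,1]$ to the machine states.

Form the box $J_q\times I_{\bar\sigma}\times I_\sigma$ for every symbol $\bar\sigma$ and every pair $(q,\sigma)$ that has an instruction. Let $K$ be the union of these boxes. Suppose that the instruction for $(q,\sigma)$ writes $\sigma'$ and enters $q'$. On the corresponding box, define
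$$\varphi\big(v_1,R_{\bar\sigma}(t),R_\sigma(t')\big)=\begin{cases}\big(v_1',\ R_{\sigma'}R_{\bar\sigma}(t),\ t'\big)&\text{for a right move},\\ \big(v_1',\ t,\ R_{\bar\sigma}R_{\sigma'}(t')\big)&\text{for a left move}.\end{cases}$$
Here $v_1\mapsto v_1'$ is an increasing rational affine map from $J_q$ into $J_{q'}$, chosen so that different boxes have disjoint ranges. Thus $\varphi$ maps the boxes bijectively onto disjoint boxes in $[0,1]^3$.

Let $\varphi_B$ be the affine formula on the box $B$, and let $\delta>0$ be a rational lower bound on the distances between boxes. The bounded expression
$$\varphi_+(v)=\sum_B\operatorname{cl}\big(\varphi_B(v),\,\psi(1-\operatorname{dist}(v,B)/\delta)\big)$$
agrees with $\varphi$ on $K$. In the same way, we obtain a bounded expression $\varphi_-$ that agrees with $\varphi^{-1}$ on $\varphi(K)$. Put $f=\varphi_+-\varphi_-$. Let $L$ be one more than twice the number of boxes, so that $\|f\|\le L-1$ everywhere.

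### B. Simulation by small steps

Let $u=(t_1,t_2,x,y)\in\mathbb R^8$ consist of a *clock* $(t_1,t_2)$ and two *registers* $x,y\in\mathbb R^3$. With $\chi(t)=\psi(t-L)-\psi(-t-L)$, consider the map
$$\begin{aligned}t_1'&=t_1-h\,\chi\big(t_2+\tfrac h2\chi(t_1)\big),& x'&=x+h\big[\psi(t_1+f(y))-\psi(t_1)\big],\\ t_2'&=t_2+h\,\chi\big(t_1-\tfrac h2\chi(t_2)\big),& y'&=y+h\big[\psi(t_2+f(x))-\psi(t_2)\big].\end{aligned}\tag{4}$$
We write it as $u'=u+h\Gamma(u)$, where $\|\Gamma\|\le1$. Define the *corners*
$$o_0=(-L,-L-2),\quad o_1=(L+2,-L),\quad o_2=-o_0,\quad o_3=-o_1.$$
Lemma 4 shows that the clock started at $o_0$ runs through a finite cycle $\mathcal O\subset[-L-2,L+2]^2$ containing the corners. Let $Z$ be the set of all $u$ such that

- the clock is in $\mathcal O$, and $x,y\in[0,1]^3$;
- if the clock is at $o_0$ or $o_2$, then $x\in K$ and $y=\varphi(x)$;
- if the clock is at $o_1$ or $o_3$, then $y\in K$ and $x=\varphi(y)$.

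This is the zero set of an expression $d\ge0$. To obtain $d$, take the minimum over $o\in\mathcal O$ of
$$\|(t_1,t_2)-o\|+\operatorname{dist}\big((x,y),[0,1]^6\big),$$
adding $\operatorname{dist}(x,K)+\|y-\varphi_+(x)\|$ for $o_0,o_2$, and the same term with $x,y$ exchanged for $o_1,o_3$. Choose a rational $\eta>0$ such that $\eta d$ has weight at most one.

### C. Damping of all other orbits

We add two scalar coordinates, which drive the state to zero if the simulation fails. For $Y=(s,z,u)\in\mathbb R^{10}$, put
$$e=|z|+\min\{|s-1|+\eta d(u),\ |s+1|+\eta d(-u)\},\qquad m=\operatorname{cl}(s,e),$$
$$\Theta(s,u)=\operatorname{cl}\big(u+\Gamma(u),\ (L+3)\psi(2s-1)\big),$$
$$G(Y)=\big(-m,\ \ 2m-z,\ \ -u+\Theta(s,u)-\Theta(-s,-u)\big).\tag{5}$$
The function $e$ is even and satisfies $e\ge|z|+\big|1-|s|\big|$. The definitions therefore give the following properties.

- **(P1)** $G$ is odd.
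- **(P2)** $G(Y)=(-s,\,2s-z,\,-u)$ when $|s|\le\frac12$. On all of $\mathbb R^{10}$, $G$ differs from this linear map by a bounded function, since $|m-s|\le1$.
- **(P3)** $G(1,0,u)=(0,0,\Gamma(u))$ for $u\in Z$.

The step length enters $G$ only through the factors $h/2\le1$ in $\Gamma$ and through $\eta d$, whose weight is at most one. Hence a bound $\Lambda\ge2$ on the weights of the components of $G$ can be computed *before $h$ is chosen*.

### D. The MDP

Put $\tau=(w_0-2)/(\alpha w_0)$. Our assumption on $w_0$ is equivalent to $2p_0-1<\tau<1$. Let
$$\varepsilon=\tfrac12\min\{1-\tau,\ 1+\tau-2p_0\},$$
and choose an even $N$ such that $h=1/N\le\alpha w_0\varepsilon/(80\Lambda)$.

For $k=1,\dots,10$, write $-G_k=\Psi_k^+-\Psi_k^-$ as in (3). Since $G(0)=0$, we may subtract a common constant so that $\Psi_k^\pm(0)=0$. Let $\ell_k$ be the linear function that equals $-G_k$ for $|s|\le\frac12$, and set
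$$F_k^+=\max\{\Psi_k^++3\Lambda\|Y\|_1,\ \ell_k+1\},\qquad F_k^-=\max\{\Psi_k^-+3\Lambda\|Y\|_1,\ 1\}.\tag{6}$$
We still have $F_k^+-F_k^-=-G_k$. For $|s|\le\frac12$, corresponding entries of the two maxima differ by $\ell_k$. For $|s|>\frac12$, the first entry attains each maximum, because $\Psi_k^\pm$ and $\ell_k$ are bounded in absolute value by $\Lambda\|Y\|_1$, and $\Lambda\|Y\|_1\ge1$.

Each $F_k^\pm$ is a maximum of affine pieces with linear coefficients bounded by $4\Lambda$. Exactly one piece attains this maximum at $Y=0$.

The MDP has the 20 states $(k,+)$ and $(k,-)$. We use the familiar device of storing a signed quantity as the difference of two values. State $(k,\pm)$ has one action for each piece $c_0+\sum_jc_jY_j$ of $F_k^\pm$. This action earns the reward $2hc_0/w_0$ and has the following transitions:

- with probability $(1-\varepsilon+\tau)/2$, the state is unchanged;
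- with probability $(1-\varepsilon-\tau)/2$, it moves to $(k,\mp)$;
- with probability $\varepsilon$, the next state is drawn from
$$\nu(j,+)=\frac1{20}+\frac{hc_j}{\alpha w_0\varepsilon},\qquad \nu(j,-)=\frac1{20}-\frac{hc_j}{\alpha w_0\varepsilon}.\tag{7}$$

The choices of $\varepsilon$ and $h$ make these numbers nonnegative, and the first is at least $p_0$. To obtain a common action set, we pad with copies of existing actions whose rewards are lowered by one. The resulting MDP belongs to $\mathcal C(\alpha,p_0)$. Algorithm 1 records the order of the choices.

> **Algorithm 1: From a Turing machine to an MDP**
>
> **Input:** a Turing machine and the numbers $\alpha,p_0,w_0$.
> 1. Compute $K$, $f$, $L$ and the weight bound $\Lambda$.
> 2. Compute $\tau$, $\varepsilon$ and $h$.
> 3. Compute $\mathcal O$, $d$, $\eta$ and $G$.
> 4. Expand (6) into affine pieces and form the actions.
>
> **Output:** the MDP and the number $w_1=2w_0/(2-h)>w_0$.

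## IV. Convergence Analysis

We begin with the parameters for which the problem is easy. The first lemma is the usual contraction estimate (see [1], [4]), with the self-loops taken into account.

**Lemma 1.** *For every MDP in $\mathcal C(\alpha,p_0)$, each $w\in(0,\bar w)$ is admissible and no $w\ge2/(1-\alpha)$ is admissible.*

*Proof.* Write $p(j|i,a)=p_0\mathbf 1\{j=i\}+(1-p_0)\hat p(j|i,a)$, and let
$$g(i,a)=V^*(i)-r(i,a)-\alpha\sum_jp(j|i,a)V^*(j).$$
Then $g\ge0$, with equality exactly for optimal actions. With $\beta=w(1-\alpha p_0)-1$, the error $E_n=V_n-V^*$ satisfies
$$E_{n+1}(i)=-\beta E_n(i)+\max_a\Big\{-wg(i,a)+w\alpha(1-p_0)\sum_j\hat p(j|i,a)E_n(j)\Big\}.\tag{8}$$
Hence $\|E_{n+1}\|\le(|\beta|+w\alpha(1-p_0))\|E_n\|$. This factor is $1-w+\alpha w$ if $\beta\le0$, and $2w/\bar w-1$ otherwise. It is less than one for $w<\bar w$.

A constant error is multiplied by $1-w+\alpha w$ at each step. This number is at most $-1$ when $w\ge2/(1-\alpha)$. ∎

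Let $\mathcal G$ be the directed graph on $S$ with an arc $i\to j$ whenever $\hat p(j|i,a)>0$ for some optimal action $a$.

**Lemma 2.** *The parameter $\bar w$ is admissible if and only if no closed communicating class of $\mathcal G$ has even period.*

*Proof.* A closed class of even period exists exactly when there are disjoint sets $X,X'$, not both empty, such that all arcs from $X$ end in $X'$ and all arcs from $X'$ end in $X$. At $w=\bar w$, we have $0<\beta<1$ and $w\alpha(1-p_0)=1-\beta$. In particular, $\|E_n\|$ is nonincreasing.

Suppose that such sets exist. Take $E_0=\theta(\mathbf 1_X-\mathbf 1_{X'})$, where $\theta>0$ and $2\theta$ is smaller than every positive $wg(i,a)$. Only optimal actions then attain the maximum in (8). Thus $E_n=(-1)^nE_0$ on $X\cup X'$, and the iteration does not converge.

Conversely, suppose that $\|E_n\|$ decreases to $\theta>0$ along some orbit. The set of limit points of this orbit is mapped onto itself. It therefore contains a backward orbit, again denoted $(E_n)_{n\le0}$, with $\|E_n\|=\theta$ for all $n$. Put $X_n^\pm=\{i:E_n(i)=\pm\theta\}$.

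The maximum in (8) has absolute value at most $(1-\beta)\theta$, so $X_{n+1}^\pm\subset X_n^\mp$. If $i\in X_{n+1}^-$, this maximum equals $-(1-\beta)\theta$, which forces every arc from $i$ to end in $X_n^-$. Since $S$ is finite, the inclusions are equalities for all sufficiently negative $n$. For such $n$, the sets $X=X_n^-=X_{n-2}^-$ and $X'=X_n^+=X_{n-1}^-$ have the required property. ∎

We now verify the four stages of the construction.

**Lemma 3.** *Some orbit of $\varphi$ stays in $K$ forever if and only if the machine is not mortal. From a finite configuration, one can compute a rational point $v\in[0,1]^3$ whose orbit stays in $K$ if and only if the machine never halts from that configuration.*

*Proof.* Associate an infinite word $W(t)$ with each $t\in[0,1]$ by the rule $W(R_\sigma(t'))=\sigma W(t')$ for $t'\in[0,1]$, with $W(t)=00\cdots$ if $t$ lies in no $I_\sigma$. Read a point $v$ with $v_1\in J_q$ as the configuration with state $q$, left tape $W(v_2)$ and right tape $W(v_3)$. The right tape starts at the scanned cell. If $v\in K$, this configuration has a successor, and $\varphi(v)$ is read as that successor. An orbit in $K$ therefore gives a computation that never halts.

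Conversely, code a configuration by choosing any $v_1\in J_q$ and replacing each half-tape $\sigma_1\sigma_2\cdots$ by $\sum_j2\sigma_j(2b)^{-j}$. A code lies in $K$ exactly when the configuration has a successor, and $\varphi$ then maps it to a code of the successor. Finite configurations have rational codes. ∎

**Lemma 4.** *The clock started at $o_0$ is periodic and stays in $[-L-2,L+2]^2$. The orbit of $(o_0,v,\varphi_+(v))$ under (4) stays in $Z$ if and only if the orbit of $v$ under $\varphi$ stays in $K$. Some orbit of (4) stays in $Z$ if and only if the machine is not mortal.*

*Proof.* Starting from $o_0$, the clock moves as follows, where $j=0,\dots,N-1$ counts the steps within a row.

| Number of steps | Increment of $t_1$ | Increment of $t_2$ | Position reached |
|---|---|---|---|
| $2LN$ | $h$ | $0$ | $(L,\,-L-2)$ |
| $N$ | $h$ | $(j+\frac12)h^2$ | $(L+1,\,-L-\frac32)$ |
| $N/2$ | $h$ | $h$ | $(L+\frac32,\,-L-1)$ |
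| $N$ | $h-(j+\frac12)h^2$ | $h$ | $(L+2,\,-L)=o_1$ |

No corner occurs between $o_0$ and $o_1$. Since $\chi$ is odd, the clock map commutes with the rotation $(t_1,t_2)\mapsto(-t_2,t_1)$, which takes each corner to the next. The other three quarters of the cycle are thus rotations of the first.

Next, for every real $c$,
$$h\sum_{t\in h\mathbb Z}\big[\psi(t+c)-\psi(t)\big]=c.\tag{9}$$
Indeed, the left side is continuous and piecewise affine in $c$, and it vanishes at zero. Its slope is one for $c\notin h\mathbb Z$, because exactly $N$ grid points satisfy $0<t+c<1$. All nonzero terms have the sign of $c$. If $|c|\le L-1$, then $\psi(t+c)-\psi(t)=0$ for every real $t$ with $|t|\ge L$.

Between $o_0$ and $o_1$ we have $t_2\le-L$, so $y$ is constant. Meanwhile, $t_1$ takes each value in $h\mathbb Z\cap(-L,L)$ once and otherwise satisfies $|t_1|\ge L$. By (9), this quarter replaces $x$ by exactly $x+f(y)$, and each coordinate moves monotonically. The third quarter does the same. The second and fourth quarters keep $x$ fixed and replace $y$ by $y+f(x)$.

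The registers at successive corners are therefore $(v^0,v^1),(v^2,v^1),(v^2,v^3),\dots$, where
$$v^{k+2}=v^k+f(v^{k+1}).$$
The corner conditions in $Z$ say precisely that $v^k\in K$ and $v^{k+1}=\varphi(v^k)$ for all $k$. Every orbit in $Z$ passes through $o_0$, so it yields an orbit of $\varphi$ in $K$.

Conversely, suppose that the orbit of $v^0$ stays in $K$ and that $v^1=\varphi(v^0)$. By induction,
$$v^{k+2}=v^k+\varphi(v^{k+1})-\varphi^{-1}(v^{k+1})=\varphi(v^{k+1}).$$
Thus the corner conditions hold, and monotonicity keeps the registers in $[0,1]^3$ between corners. The last assertion now follows from Lemma 3. ∎

For $\omega>0$, define $\Phi_\omega(Y)=(2\omega-1)Y+\omega hG(Y)$. The number $\omega$ will be $w/w_0$.

**Lemma 5.**

1. *If $\omega<2/(2-h)$ and $\omega\ne1$, every orbit of $\Phi_\omega$ tends to zero. If $\omega\ge2/(2-h)$, some orbit does not.*
2. *Every orbit of $\Phi_1$ tends to zero if and only if the machine is mortal.*
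3. *The orbit of $(1,0,u)$ under $\Phi_1$ tends to zero if and only if the orbit of $u$ under (4) does not stay in $Z$.*

*Proof.* Put $\lambda=2\omega-1$, $\kappa=\omega h$ and $\rho=\lambda-\kappa$. By (P2), $\Phi_\omega$ agrees on $\{|s|\le\frac12\}$ with a triangular linear map whose eigenvalues all equal $\rho$. If $\omega\ge2/(2-h)$, then $\rho\ge1$ and $(0,\rho^n,0)$ is an orbit that does not tend to zero.

Assume from now on that $\omega<2/(2-h)$, so that $|\rho|<1$. Then $s_n\to0$ implies $Y_n\to0$. If $s$ is ever zero, it remains zero. Otherwise put $\mu_n=\min\{1,e_n/|s_n|\}$, so that
$$s_{n+1}=(\lambda-\kappa\mu_n)s_n,\qquad z_{n+1}=\rho z_n+2\kappa\mu_ns_n.\tag{10}$$
If $\omega<1$, the factor multiplying $s_n$ lies in $[\rho,\lambda]\subset(-1,1)$, and $s_n\to0$.

Let $\omega\ge1$. Then $\rho>0$, and by (P1) we may assume that all $s_n$ are positive. For $\zeta_n=z_n/s_n$, equation (10) gives
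$$\zeta_{n+1}-\zeta_n=\frac{\kappa\,[\,2\mu_n-(1-\mu_n)\zeta_n\,]}{\lambda-\kappa\mu_n}\ \ge\ \frac{\kappa\mu_n}{\lambda}.\tag{11}$$
The inequality holds because either $\mu_n=1$ or $\zeta_n\le e_n/s_n=\mu_n$. There are two cases.

*Case 1: some $\zeta_n$ is positive.* Since $\mu_n\ge\min\{1,\zeta_n\}$, inequality (11) gives $\zeta_n\to\infty$. Eventually $\mu_n=1$ and $s_{n+1}=\rho s_n$, so the orbit tends to zero.

*Case 2: $\zeta_n\le0$ for all $n$.* Now (11) gives $\sum_n\mu_n<\infty$, and hence $e_n/s_n\to0$. Since $e_n\ge|1-s_n|$, it follows that $s_n\to1$ and $e_n\to0$. Therefore $z_n\to0$ and $d(u_n)\to0$. Equation (10) forces $\lambda=1$, that is, $\omega=1$.

In this case $u_n$ is bounded, because $u_{n+1}-\rho u_n$ is bounded. The limit points of the orbit thus form a nonempty forward-invariant subset of $\{1\}\times\{0\}\times Z$. By (P3), some orbit of (4) stays in $Z$.

Case 2 can therefore occur only if $\omega=1$ and the machine is not mortal. Conversely, an orbit $u_n$ of (4) in $Z$ gives the orbit $(1,0,u_n)$ of $\Phi_1$, which does not tend to zero. This proves parts 1 and 2, and one direction of part 3.

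Finally, suppose that $u_n$ is the first point of the orbit of $u$ outside $Z$. By (P3), $Y_n=(1,0,u_n)$. Then $\zeta_n=0$ and $\mu_n>0$, so $\zeta_{n+1}>0$ and Case 1 applies. ∎

For the MDP of Algorithm 1, introduce coordinates $C,D\in\mathbb R^{10}$ by $V(k,\pm)=C_k\pm D_k$.

**Lemma 6.** *For every $w>0$, the $D$-coordinate of $T_w^nV$ is $(-1)^n\Phi_{w/w_0}^n(D)$, and the $D$-coordinate of $V^*$ is zero. For $w<w_1$, the iterates tend to $V^*$ if and only if their $D$-coordinates tend to zero. There is a unique optimal policy $\pi^*$, and $w_{\pi^*}=w_1$.*

*Proof.* Let $\bar C$ be the mean of the $C_k$. Under (7), the expectation of $V$ is $\bar C+\frac{2h}{\alpha w_0\varepsilon}\sum_jc_jD_j$. Maximizing over the actions gives
$$(TV)(k,\pm)=\alpha(1-\varepsilon)C_k\pm\alpha\tau D_k+\alpha\varepsilon\bar C+\frac{2h}{w_0}F_k^\pm(D).$$
Put $\omega=w/w_0$ and note that $w_0(1-\alpha\tau)=2$. The coordinates of $T_wV$ are then
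$$D'=(1-2\omega)D-\omega hG(D)=-\Phi_\omega(D),\tag{12}$$
$$C_k'=\big(1-w(1-\alpha+\alpha\varepsilon)\big)C_k+w\alpha\varepsilon\bar C+\omega h\big(F_k^+(D)+F_k^-(D)\big).\tag{13}$$
Since $\Phi_\omega$ is odd, (12) proves the formula for the iterates.

The linear map acting on $C$ in (13) has the eigenvalues $1-w(1-\alpha)$ and $1-w(1-\alpha+\alpha\varepsilon)$. Both lie in $(-1,1)$ for $0<w<w_1$, because
$$2-w_0(1-\alpha+\alpha\varepsilon)=\alpha w_0(1-\tau-\varepsilon)\ge\alpha w_0\varepsilon\ge h.$$
For such $w$, if the $D$-coordinates tend to zero, then the $C$-coordinates converge, and the limit of the iterates must be $V^*$. Starting with $D=0$ shows that $V^*$ has $D$-coordinate zero. This also proves the converse implication.

Exactly one piece of each $F_k^\pm$ is maximal at zero, so the optimal policy is unique. Near $V^*$, the operator $T_w$ is the affine iteration of this policy. By (12), (13) and (P2), its matrix is block triangular. Its eigenvalues are the two above and $1-\omega(2-h)$. They all lie in $(-1,1)$ exactly when $w<w_1$. ∎

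We use the following classical result, in the form in which it is applied in [11].

**Theorem 1 (Hooper [12]).** *No algorithm decides whether a given Turing machine halts from every configuration, where configurations may have infinitely many non-blank cells.*

**Theorem 2.** *The MDP produced by Algorithm 1 belongs to $\mathcal C(\alpha,p_0)$, has 20 states, and has a unique optimal policy $\pi^*$ with $w_{\pi^*}=w_1>w_0$. Its set of admissible parameters is $(0,w_1)$ if the machine is mortal, and $(0,w_1)\setminus\{w_0\}$ otherwise.*

*Proof.* The condition $w<w_1$ is equivalent to $w/w_0<2/(2-h)$. Combine Lemma 6 with parts 1 and 2 of Lemma 5. ∎

We can now state the main result.

**Theorem 3.** *Fix rational numbers $\alpha\in(0,1)$, $p_0\in[0,1)$ and $w>0$. Consider the problem of deciding, for a given MDP in $\mathcal C(\alpha,p_0)$, whether (1) converges for every $Q_0$.*

1. *If $w<\bar w$, the answer is always yes.*
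2. *If $w=\bar w$, the problem can be solved in polynomial time.*
3. *If $\bar w<w<2/(1-\alpha)$, the problem is undecidable. This remains true for MDPs with 20 states and a unique optimal policy $\pi^*$ satisfying $w<w_{\pi^*}$.*
4. *If $w\ge2/(1-\alpha)$, the answer is always no.*

*Proof.* Parts 1 and 4 are Lemma 1. For part 2, compute $V^*$ by linear programming, form $\mathcal G$, compute the periods of its closed classes, and apply Lemma 2. For part 3, run Algorithm 1 with $w_0=w$. By Theorem 2, a decision procedure would decide mortality, contradicting Theorem 1. ∎

## V. Example and Further Results

We first give a small example in which eigenvalues already fail to locate $w_c$. There are two states. In each, one action stays with reward $0$, and the other changes state with reward $-1$. Writing the two values as $C\pm D$, we obtain
$$D'=(1-w)D+w\operatorname{cl}(\alpha D,\tfrac12),\qquad C'=(1-w+\alpha w)C+w\max\{0,\alpha|D|-\tfrac12\}.$$
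For $w\le2$, we have $|D'|<|D|$ whenever $D\ne0$, and the iteration converges. For $w>2$, it diverges when $|D|$ is large. Thus $w_c=2$, whereas $w^*=1$. The optimal policy has $w_\pi=2/(1-\alpha)$, and the policy that always changes state has $w_\pi=2/(1+\alpha)$.

In general, no other computation locates $w_c$ either.

**Corollary 1.** *For every $\alpha$ and $p_0$, some MDP in $\mathcal C(\alpha,p_0)$ has a set of admissible parameters that is not an interval. No algorithm, given a 20-state MDP in this class and a rational $\delta>0$, returns a number within $\delta$ of $w_c$.*

*Proof.* Fix a rational $w_0\in(\bar w,2/(1-\alpha))$. The first claim is Theorem 2 for a machine that is not mortal. By the same theorem, $w_c=w_1$ for a mortal machine and $w_c=w_0$ otherwise. An approximation with $\delta=(w_1-w_0)/3$ would therefore decide mortality. ∎

The difficulty persists for the usual initial estimate and a fixed transition law.

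**Corollary 2.** *For each rational $w\in(\bar w,2/(1-\alpha))$, there is a 20-state transition law, with self-loop probabilities at least $p_0$, such that it is undecidable from the rewards whether (1) converges from $Q_0=0$. Among the rewards for which it converges, the first $n$ with $\|V_n-V^*\|<1$ has no computable upper bound.*

*Proof.* Apply Algorithm 1 to a universal machine, with $w_0=w$. Given a finite configuration, let $v$ be the point of Lemma 3. Let $U$ be the value vector with $C=0$ and $D=(1,0,o_0,v,\varphi_+(v))$. Replace the rewards by
$$r(i,a)+\alpha\sum_jp(j|i,a)U(j)-U(i).$$
The new operator is $V\mapsto T_w(V+U)-U$, so its iterates from zero are $T_w^nU-U$. By Lemmas 3–6, they converge if and only if the machine halts from the given configuration.

If the machine never halts, then $|s_n|=1$, and hence $\|V_n-V^*\|\ge1$, for all $n$. A computable bound would therefore also decide the halting problem. ∎

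Finally, consider the SOR Q-learning update of [1] with a constant step-size $\gamma$, applied to all state-action pairs with each sample replaced by its expectation:
$$Q_{n+1}=Q_n+\gamma(H_wQ_n-Q_n).\tag{14}$$

**Corollary 3.** *Let $\gamma\in(0,1]$ and $w$ be rational, with $\bar w<\gamma w<2/(1-\alpha)$. It is undecidable, for 20-state MDPs in $\mathcal C(\alpha,p_0)$, whether (14) converges for every $Q_0$.*

*Proof.* Run Algorithm 1 with $w_0=\gamma w$. For any $U_0$, define
$$U_{n+1}=(1-\gamma)U_n+\gamma\max_aQ_n(\cdot,a).$$
Since $\mathcal A_w$ is affine,
$$Q_n-\mathcal A_wU_n=(1-\gamma)^n(Q_0-\mathcal A_wU_0).$$
Thus $Q_n$ converges if and only if $U_n$ does. Moreover, $U_{n+1}=T_{w_0}U_n+o(1)$, with no error term when $Q_0=\mathcal A_wU_0$. If the machine is not mortal, Theorem 2 therefore gives an orbit of (14) that does not converge.

Suppose that the machine is mortal. By (P2) and (12), the $D$-coordinates of $U_n$ follow a stable linear recursion with bounded input. They are therefore bounded, and so are the $C$-coordinates by (13).

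All orbits of $T_{w_0}$ tend to $V^*$, and $T_{w_0}$ is a contraction near $V^*$ in a suitable norm. By compactness, $T_{w_0}^j\to V^*$ uniformly on bounded sets. For each fixed $j$, Lipschitz continuity gives $U_{n+j}-T_{w_0}^jU_n\to0$ as $n\to\infty$. Letting first $n$ and then $j$ tend to infinity shows that $U_n\to V^*$. Theorem 1 completes the proof. ∎

## VI. Conclusions and Future Work

We determined the relaxation parameters for which global convergence of SOR Q-value iteration can be decided from the model. The problem is easy up to and including $\bar w$. It is undecidable from there until $2/(1-\alpha)$, where global convergence becomes impossible. Hence the bound $w^*$ of [1] can be improved, but no computable condition can be both necessary and sufficient.

The results concern exact arithmetic, and the number of actions grows with the machine. In our construction the undecidable failure occurs at an isolated parameter. It would be interesting to know whether it can fill an interval of parameters, and how far the numbers of states and actions can be reduced. The results make no claim about SOR Q-learning with diminishing step-sizes. Another question is whether the momentum iterations of [4], [5] and [7] have a similar boundary of decidability.
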